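# Approximation Results for Temporal Restricted Boltzmann Machines with Symmetric Temporal Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

The connections of a Boltzmann machine are symmetric. The temporal connections of a Temporal Restricted Boltzmann Machine (TRBM) are not, and the proofs of its universality use this freedom. We ask what is lost when the temporal weights must also be symmetric, and answer the question for every stationary process with finite time dependence. If the process has order at most two and its three-step probabilities form completely positive matrices, any fixed error per time step can be reached with a number of hidden nodes independent of the sequence length $T$. For every other process and every sufficiently small error, the least number of hidden nodes is $(1+o(1))\log_2T$. No bound on the weights is assumed. We also show that no Recurrent TRBM (RTRBM) with symmetric temporal weights can model a positive irreversible Markov chain in the long run.

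**Keywords:** TRBM, RTRBM, universal approximation, reversible Markov chains, completely positive matrices

## 1. Introduction

The TRBM (Sutskever and Hinton, 2007) and the RTRBM (Sutskever et al., 2008) model sequences by letting the hidden nodes of a Restricted Boltzmann Machine set the hidden biases of the next time step. Odense and Edwards (2016) proved universal approximation theorems for both. They stress that the size of their machines does not depend on the number $T$ of time steps, since otherwise an ordinary Restricted Boltzmann Machine would do. Their constructions use control nodes that act on other hidden nodes without being acted on in return, so the temporal weight matrix is not symmetric. We ask whether this asymmetry is necessary, and how many hidden nodes it takes to do without it.

Two lines of earlier work bear on this question. First, stochastic networks with symmetric weights and parallel updates satisfy detailed balance (Peretto, 1984). This restricts their equilibrium, but not a machine that starts far from equilibrium with weights depending on $T$. Second, deterministic symmetric networks end in cycles of length at most two (Goles and Olivos, 1980), yet with $N$ nodes they can take $2^{N/3}$ steps to get there (Goles and Martínez, 1989). Orponen (1996) and Šíma et al. (2000) used such long transients as clocks to simulate asymmetric networks. We borrow that idea, but a sharp bound requires a clock that runs for $2^{N-o(N)}$ steps, which we construct.

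One might expect that exactly the time-reversible processes can dispense with a clock. This is true for Markov chains and false in general. Without a clock, a symmetric TRBM cannot approximate any process of order three or more, reversible or not. At order two the deciding property is complete positivity.

### 1.1 The Temporal Restricted Boltzmann Machine

Let $V=\{0,1\}^n$. A TRBM with $N$ hidden nodes is the Markov chain on $V\times\{0,1\}^N$ given by

$$P(v^{(t)},h^{(t)}\mid h^{(t-1)})=\frac{\exp\big(v^{(t)\top}Wh^{(t)}+\mathbf c^\top v^{(t)}+\mathbf b^\top h^{(t)}+h^{(t)\top}W'h^{(t-1)}\big)}{Z(h^{(t-1)})}.\tag{1}$$

At time $0$, a free vector $\mathbf b_{init}$ replaces $W'h^{(t-1)}$. We call the machine *symmetric* if $W'=W'^\top$. The diagonal of $W'$ is unrestricted. We write $\operatorname{dist}$ for Hamming distance. The distance to a fixed vertex or face of a cube is an affine function, so it can serve as the input of a node.

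### 1.2 Approximation

Throughout, $R$ is a stationary process on $V$. We call elements $a,b,c$ of $V$ letters, write $R(w)$ for the probability of a word $w$, and write $\bar w$ for its reversal. The process has *order at most $m$* if

$$R(uwc)R(w)=R(uw)R(wc)$$

for all words $w$ of length $m$, all words $u$ and all letters $c$. It has *finite time dependence* if this holds for some $m\ge1$.

Let $R^T$ and $P^T$ be the distributions of the first $T$ visible vectors. We define $N_R(T,\epsilon)$ as the least number of hidden nodes of a symmetric TRBM with

$$KL(R^T\|P^T)\le\epsilon T.$$

The weights may depend on $T$ and $\epsilon$ in any way.

A matrix is *completely positive* if it is a finite sum of matrices $ff^\top$ with $f$ entrywise nonnegative. Such matrices form a closed convex cone (Berman and Shaked-Monderer, 2003). We call $R$ an *equilibrium process* if it has order at most two and, for every letter $b$, the matrix

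$$M_b=\big(R(abc)\big)_{a,c\in V}$$

is completely positive.

## 2. Approximation Results for the Symmetric TRBM

**Theorem 1:** *Let $R$ be stationary with finite time dependence.*

*(a) If $R$ is an equilibrium process, then $\sup_TN_R(T,\epsilon)<\infty$ for every $\epsilon>0$.*

*(b) Otherwise there are $\epsilon_0,C>0$, depending only on $R$, such that for all $0<\epsilon\le\epsilon_0$ and $T\ge2$,*

$$\log_2T-C\ \le\ N_R(T,\epsilon)\ \le\ \log_2T+C\sqrt{\log_2T}.$$

Since $C$ does not depend on $\epsilon$, part (b) also covers the criterion of Odense and Edwards, in which the total divergence must be small.

For a Markov chain, each $M_b$ has rank at most one, and the equilibrium processes are the reversible chains. For $n=1$, they are the processes of order at most two with $R(0b0)R(1b1)\ge R(0b1)^2$ for both $b$. The position of a ball bouncing at unit speed along three or more sites is time-reversible and has order two. It nevertheless falls under (b), because at an interior site $b$ the matrix $M_b$ is nonzero with zero diagonal.

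### 2.1 The Lower Bound

We first show that a reversible chain cannot imitate non-equilibrium behavior for much longer than its number of states, whatever its mixing time.

**Lemma 1:** *For every $\ell\ge1$ and $\delta>0$ there is $\eta>0$ with the following property. Let $P$ be the law of a Markov chain $X_0,\dots,X_{T-1}$ on $K\le\eta T$ states, with any initial distribution and with transition probabilities $p(x,y)=\kappa(x,y)/\sum_z\kappa(x,z)$, where $\kappa$ is positive and symmetric. Let $\tilde R$ be any law with $KL(\tilde R\|P)\le\eta T$, and let $\tau$ be an independent uniform element of $\{0,\dots,T-1-\ell\}$. Then under $\tilde R$, the law of $(X_\tau,\dots,X_{\tau+\ell})$ is within $\delta$ in total variation of the law of a stationary reversible Markov chain.*

**Proof:** See Appendix A.

For $k\ge1$ and $b\in V$, define

$$M_b^{(k)}=\big(R(\bar y\,b\,y')\big)_{y,y'\in V^k},$$

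so that $M^{(1)}_b=M_b$. Positive semidefiniteness of these matrices is the reflection positivity of statistical mechanics (Fröhlich et al., 1978). The next lemma shows that it rules out every finite order above two. We have not found this statement in the literature on functions of Markov chains (Burke and Rosenblatt, 1958; Gurvits and Ledoux, 2005; Geiger and Temmel, 2014).

**Lemma 2:** *If $R$ has finite time dependence and every $M_b^{(k)}$ is symmetric positive semidefinite, then $R$ has order at most two.*

**Proof:** Suppose the order is at most $m$, with $m\ge3$. We show that it is at most $m-1$. Fix a word $w=bw'$ of length $m-1$, a word $u$ and a letter $c$. For large $k$, choose vectors $\phi(y)$, $y\in V^k$, with

$$\langle\phi(y),\phi(y')\rangle=R(\bar yby').$$

For a shorter word $y$, let $\phi(y)$ be the sum over its extensions to length $k$. The identity then holds for all words of length at most $k$.

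The palindrome $z=\bar w'bw'$ has length $2m-3\ge m$. Put $\theta=R(zc)/R(z)$, or $\theta=0$ if $R(z)=0$. Symmetry gives $R(cz)=R(zc)=\theta R(z)$, and the bound on the order gives $R(czc)=\theta R(cz)$. Hence

$$\|\phi(w'c)-\theta\phi(w')\|^2=R(czc)-2\theta R(zc)+\theta^2R(z)=0.$$

Taking inner products with $\phi(\bar u)$ and with the vector of the empty word gives $R(uwc)=\theta R(uw)$ and $R(wc)=\theta R(w)$, as required. ■

**Proof of the lower bound in Theorem 1(b):** By Lemma 2, some $M_b^{(k)}$ is not completely positive. Since the cone is closed, there is $\delta>0$ such that the same is true for every law on $V^{2k+1}$ within $\delta$ of $R^{2k+1}$.

For a function of a stationary reversible chain, however, this matrix is completely positive. Indeed, given the middle state $x$, the future and the reversed past are independent with a common law $f_x$. The matrix is therefore a nonnegative combination of the matrices $f_xf_x^\top$.

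Take $\eta$ from Lemma 1 with $\ell=2k$, and put $\epsilon_0=\eta$. A symmetric TRBM is a chain of the kind in that lemma, with $K=2^{n+N}$ and

$$\kappa\big((v,h),(v',h')\big)=\exp\big(\Phi(v,h)+\Phi(v',h')+h^\top W'h'\big),$$

where $\Phi(v,h)=v^\top Wh+\mathbf c^\top v+\mathbf b^\top h$.

Suppose $KL(R^T\|P^T)\le\eta T$. Define $\tilde R$ by drawing the visible sequence from $R^T$ and then the hidden sequence from its conditional law under $P$. Then $KL(\tilde R\|P)=KL(R^T\|P^T)$, and every visible window has law $R^{2k+1}$. If $2^{n+N}\le\eta T$, Lemma 1 contradicts the choice of $\delta$. Thus $N>\log_2T-n+\log_2\eta$. ■

### 2.2 The Upper Bound

In a threshold network with weights $A$ and biases $\theta$, the *field* at time $t$ along a binary sequence $z(0),z(1),\dots$ is $Az(t-1)+\theta$. The network *permits* the sequence if, for $t\ge1$, every node that is on has field $\ge0$ and every node that is off has field $\le0$. It *forces* the sequence if these inequalities are strict.

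**Lemma 3:** *For $T\ge2$ there is a symmetric threshold network with $\log_2T+O(\sqrt{\log T})$ nodes that forces a sequence of length at least $T$ in which, for each $j$, the indicator of $t\equiv j\pmod 3$ is a sum of nodes.*

**Proof:** We build a binary counter with one node per bit, in which the nodes that perform the carries are shared among many bits. Shared nodes feel the bits that they control, so we cancel this feedback using a temporary copy of the relevant bits. Most changes then take place at field zero, as in dissipation-free computation (Bennett, 1982), and an arbitrarily weak circuit can steer them.

*Step 1: The counter.* Let $k=\lceil\sqrt{\log_2(T+1)}\rceil$. Take *cells* $x_{g,i}$, $0\le g,i<k$, and call $g$ the row. The cells store the number $\sum2^{gk+i}x_{g,i}$. This number runs from $2^{k^2}-1$ down to $0$, decreasing by one in each cycle of 30 steps. We label the steps of a cycle $\tau=-20,\dots,9$.

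The *active row* of a cycle is the lowest nonzero row at its start. Cells in that row or below it are *open*. Only open cells change in a decrement.

Add *switches* $u_g,l_g,y_i$ for $0\le g,i<k$, and one more switch $o$. The desired sequence is as follows, with $g$ the active row.

- The cells hold the old number for $\tau\le0$ and the new number for $\tau\ge2$. At $\tau=1$ the open cells are all on and the others are unchanged.
- The switch $u_g$ is on at $\tau=0,2$, the switch $l_g$ at $\tau=1,3$, and the switch $o$ at $\tau=3$.
- For $-1\le\tau\le4$, the switch $y_i$ equals the old value of $x_{g,i}$.
- In all other cases the switches are off.

Put $\omega_{g,i}=2^{gk+i+1}$. The nonzero weights, all symmetric, are these.

| Connection | Weight |
|---|---|
| $x_{g,i}$ with itself | $\omega_{g,i}+1$ |
| $u_g$ with $x_{g',i}$, for $g'\le g$ | $\omega_{g',i}$ |
| $l_g$ with $x_{g',i}$, for $g'\le g$ | $-1$ |
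| $u_g$ with $y_i$ | $-\omega_{g,i}$ |
| $l_g$ with $y_i$; $u_g$ with $l_g$; $u_g$ with $o$ | $1$ |

The bias is $-\omega_{g,i}$ for $x_{g,i}$, $-1$ for $l_g$, $-\frac12$ for $o$, and $0$ otherwise.

When no switch acts on it, a cell has field $-\omega_{g,i}$ if it was off and $1$ if it was on, so it keeps its value. Switches act only on open cells at $\tau=1,\dots,4$. At $\tau=1$ and $3$ these two fields become $0$ and $1+\omega_{g,i}$. At $\tau=2$ and $4$ they become $-\omega_{g,i}-1$ and $0$. Hence every prescribed value of a cell is permitted.

We check the switches only at those times when they differ from their values two steps earlier. Recall that the rows below the active row start at zero.

- At $\tau=0$, the contributions of the cells and the $y_i$ to $u_g$ cancel, so its field is $0$. At $\tau=4$ the cells contribute $2$ less, while $l_g$ and $o$ contribute $1$ each. The field is again $0$.
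- At $\tau=1$, the field of $l_g$ is $0$, because the cells cancel the $y_i$ and $u_g$ cancels the bias. At $\tau=5$ it is the old number of ones among the cells, minus the new number, minus $1$. This is at most $0$.
- The field of $y_i$ is $0$ at $\tau=-1,0,5,6$.
- The field of $o$ is $\frac12$ at $\tau=3$ and $-\frac12$ at $\tau=5$.

*Step 2: Locks.* For each switch $z$ add two nodes $e_0,e_1$. Prescribe $e_j(t)=1$ exactly when $z(t-1)=z(t+1)=j$, treating switches as off outside the run. Join $e_0$ to $z$ with weight $-\Lambda$ and give it bias $0$. Join $e_1$ to $z$ with weight $\Lambda$ and give it bias $-\Lambda$.

The field of $e_j$ at time $t$ is $0$ if $z(t-1)=j$ and $-\Lambda$ otherwise, so its values are permitted. If $z(t+1)=z(t-1)$, the locks give $z$ a field of the correct strict sign for large $\Lambda$. Otherwise both locks are off and Step 1 applies. The whole sequence is now permitted, and the field of $o$ always has absolute value at least $\frac12$.

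*Step 3: Phases.* Put $o_0=o$ and add nodes $o_1,\dots,o_{29}$. Join $o_j$ to $o_{j-1}$ with weight $4^{-j}$ and give it bias $-4^{-j}/2$. The feedback along this chain is too weak to change a sign, so $o_j(t)=o_{j-1}(t-1)$ is forced. We initialize the chain as though $o$ had always been periodic. The indicator $\varphi_j(t)$ of $t\equiv j\pmod3$ is then a sum of ten of these nodes.

*Step 4: A circuit to break ties.* Zero fields remain only for switches other than $o$, for locks, and for open cells at $\tau=1,\dots,4$. We first compute their desired values with a directed threshold circuit of size $O(k)$.

While the cells are constant, a circuit of depth six and size $O(k)$ computes the following bits:

- $f_g$, which indicates that rows $0,\dots,g$ are zero, with $f_{-1}=1$;
- $\alpha_g=f_{g-1}\wedge\neg f_g$, which indicates the active row;
- the bits $d_i$ of the active row, since $d_i=1$ exactly when $\sum_g2^{-g}(x_{g,i}-\alpha_g)\ge0$;
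- its new bits $d_i'=d_i\oplus[d_0=\dots=d_{i-1}=0]$.

These are available by $\tau=-14$. The desired value of an open cell $x_{g,i}$ at $\tau=1,\dots,4$ is $A_g\vee B_i$. Here $A_g=f_g$, while $B_i=1$ at $\tau=1$ and $B_i=d_i'$ at $\tau=2,3,4$. Put $A_g=B_i=0$ at other times.

Each $A_g$, $B_i$, switch and lock is a function of $\tau$ and at most one computed bit, and depends on that bit only for $-2\le\tau\le5$. The circuit obtains $\tau$ from its own delayed copies of $o$. With $O(1)$ further delay, AND and OR nodes per signal, it presents each signal one step early at an output node. We take all thresholds strict, let no output node read the cells or $o$ directly, and initialize the circuit in the correct phase.

*Step 5: Making the circuit symmetric.* Take three copies of the circuit, indexed modulo 3. Replace each internal connection from a node $i$ to a node $i'$ by symmetric connections between $i$ in copy $j-1$ and $i'$ in copy $j$. Join every copy symmetrically to the nodes that the circuit reads. Give each node of copy $j$ the additional *gating* input $-\Gamma(1-\varphi_{j-1}(t-1))$, also through symmetric connections.

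If the gating dominates the other inputs of these nodes, only copy $j$ can be on at times $t\equiv j$. At those times it receives the internal input of the original circuit from copy $j-1$, and nothing from copy $j+1$.

Finally, join each output node to its target with weight $\zeta>0$. The targets of $A_g$ and $B_i$ are the cells in row $g$ and column $i$, respectively. Lower the bias of each target once by $\zeta/2$. Every former tie now receives an input of the correct sign and of size at least $\zeta/2$.

The incoming weights and bias of any circuit node may be multiplied by a positive constant without changing its function. We may therefore choose the following scales in order, each sufficiently small in terms of the earlier ones and of the nonzero fields in Steps 1–3:

1. the gating weight $\Gamma$;
2. the inputs of the output nodes;
3. the weight $\zeta$;
4. the inputs of the other circuit nodes.

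Nonzero fields keep their signs, and the gating dominates. Output nodes overrule the feedback from their targets. The other active circuit nodes receive exactly their intended inputs. At former ties, the outputs overrule the feedback from the nodes that read the cells. The sequence is therefore forced. It has length $30(2^{k^2}-1)\ge T$ and uses $k^2+O(k)$ nodes. ■

With $N$ nodes this network visits $2^{N-O(\sqrt N)}$ distinct states, so the exponent $1/3$ of Goles and Martínez (1989) can be replaced by the optimal exponent $1$.

**Theorem 2:** *Let $P$ be any TRBM with $N_0$ hidden nodes, and let $T\ge2$. Then $P^T$ is a limit of distributions of symmetric TRBMs with $3N_0+\log_2T+O(\sqrt{\log T})$ hidden nodes.*

**Proof:** Take three copies of the hidden layer, each with visible weights $W$ and bias $\mathbf b$, and keep $\mathbf c$. Let the temporal weights from copy $j-1$ to copy $j$ be $W'$, and those in the opposite direction be $W'^\top$. Add the network of Lemma 3, with no visible connections and with its weights and biases multiplied by $\Lambda$. Gate the copies as in Step 5. Choose initial biases that start the clock correctly with probability tending to one as $\Lambda\to\infty$. Give copy $0$ the initial bias $\mathbf b_{init}$, and the other copies $-\Gamma$.

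As $\Lambda\to\infty$, the clock follows its forced sequence for $T$ steps with probability tending to one. If then $\Gamma\to\infty$, the inactive copies are off with probability tending to one, and the conditional law of the visible nodes and the active copy tends to (1). ■

**Proof of the upper bound in Theorem 1(b):** Let $R$ have order at most $m$. By Theorem 2, it suffices to obtain every $R^T$ as a limit of ordinary TRBMs of one fixed size. We adapt the control nodes of Odense and Edwards (2016).

Take one hidden node for each word $w$ of length $1,\dots,m$, with input $\beta(\frac12-\operatorname{dist}(v,c))$, where $c$ is the last letter of $w$. The temporal weight from $w'$ to $w$ is $\log R(c\mid w')$ if $R(w'c)>0$ and $w$ consists of the last $\min(m,|w'|+1)$ letters of $w'c$. Otherwise it is $-\beta$. Define the initial biases in the same way with $w'$ empty, and put $\mathbf c=0$.

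Suppose that only $w'$ is on and $R(w')>0$. The coefficient of $\beta$ in the exponent of (1) is $\frac12$ when $v=c$ is a possible next letter and only the corresponding node $w$ is on. It is at most $0$ otherwise. Hence $P^T\to R^T$ as $\beta\to\infty$, and $KL(R^T\|P^T)\to0$. This argument applies to equilibrium processes as well. ■

### 2.3 Equilibrium Processes

A completely positive decomposition of $M_b$ suggests attaching to the present letter a hidden label, given which the previous and next letters are independent. The difficulty is that the hidden nodes of a TRBM are conditionally independent, so they cannot directly choose one of several labels. If the label is decoded from independent bits, those bits generally reveal more about the previous letter than the label does.

Two lemmas remove this difficulty. The first is a version, for product distributions, of the embezzlement phenomenon of van Dam and Hayden (2003).

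**Lemma 4:** *Let $\psi_1,\dots,\psi_L$ be distributions on a set $J$ of size $2^e$, and let $\delta>0$. There are $D\ge1$, a distribution $\xi$ on $\{0,1\}^D$, a strictly positive product distribution $q$ on $\{0,1\}^{D+e}$, and bijections $\pi_i:J\times\{0,1\}^D\to\{0,1\}^{D+e}$ with $\|q\circ\pi_i-\psi_i\otimes\xi\|_1\le\delta$ for all $i$.*

**Lemma 5:** *Let $\mathcal C$ have $2^d$ elements, $d\ge1$. There are $s$ and a map $\lambda:\{0,1\}^s\to\mathcal C$ with the following property. For every bijection $\pi:\mathcal C\to\{0,1\}^d$, the cube $\{0,1\}^s$ has a partition into $d$-dimensional faces, on each of which $\pi\circ\lambda$ is the vector of free coordinates plus a constant modulo 2.*

Both are proved in Appendix B.

**Proof of Theorem 1(a):** We choose suitable label distributions, build from them a reversible chain with nearly the right visible law, and then realize that chain by a machine.

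*Step 1: Labels.* Replace each $M_b$ by a mixture of itself and the matrix with all entries $|V|^{-3}$, using a small common weight on the latter. These matrices are positive and completely positive. Put $p(a,b)=\sum_cM_b(a,c)$. This is symmetric in $a$ and $b$, since $R(ab)=\sum_cR(cba)=R(ba)$. Moreover, $M_b(a,c)/p(a,b)$ is as close as we wish to $R(c\mid ab)$ whenever $R(ab)>0$.

Write $M_b=\sum_{j\in J}\omega_{bj}f_{bj}f_{bj}^\top$, where $\omega_{bj}\ge0$, the $f_{bj}$ are probability vectors, and $|J|$ is a power of two. Then

$$\psi_{ba}(j)=\omega_{bj}f_{bj}(a)/p(a,b)$$

is a distribution on $J$. For distributions $(\mu_{ba})_{a\in V}$ on any finite set, put

$$\hat M_b(a,c)=\sum_z\frac{m_a(z)m_c(z)}{\sum_{a'}m_{a'}(z)},\qquad m_a=p(a,b)\mu_{ba},\tag{2}$$

with $0/0=0$. If $\mu_{ba}=\psi_{ba}\otimes\xi$, then $\hat M_b=M_b$ for any $\xi$. The partial derivatives of $m_am_c/\sum_{a'}m_{a'}$ are bounded by $2$ in absolute value. Hence (2) is Lipschitz in the $\ell^1$ norm, with a constant independent of the underlying set.

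Apply Lemma 4 to all the $\psi_{ba}$. We obtain distributions $\mu_{ba}=q\circ\pi_{ba}$ on a set $\mathcal C$ of size $2^d$ for which every $\hat M_b$ is as close as we wish to $M_b$. Put $r(c\mid ab)=\hat M_b(a,c)/p(a,b)$. We make these choices so that

$$\sum_{a,b,c}R(abc)\log\frac{R(c\mid ab)}{r(c\mid ab)}\le\frac\epsilon3.\tag{3}$$

*Step 2: A reversible chain.* Apply Lemma 5, and let $F_{bag}$, $g\in G=\{1,\dots,2^{s-d}\}$, be the faces of the partition for $\pi_{ba}$. Let $q_{bag}$ equal $\mu_{ba}\circ\lambda$ on $F_{bag}$ and zero elsewhere. This is a product distribution on the face, and its image under $\lambda$ is $\mu_{ba}$.

Let $P_*$ be the chain on $V\times\{0,1\}^s\times G$ that moves from $(a,x,g)$ to $(b,x',g')$ with probability proportional to

$$p(a,b)\,q_{abg'}(x)\,q_{bag}(x').\tag{4}$$

Start it from the uniform distribution. Summing (4) over $x'$ and $g'$ shows that the next letter is $b$ with probability proportional to $p(a,b)\mu_{ab}(\lambda(x))$. Given that letter and all earlier states, $\lambda(x')$ has law $\mu_{ba}$, whatever $g$ is.

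Combining these two facts at consecutive steps, the probability of $c$ after any visible history ending in $ab$ is

$$\sum_z\mu_{ba}(z)\frac{p(b,c)\mu_{bc}(z)}{\sum_{c'}p(b,c')\mu_{bc'}(z)}=r(c\mid ab).$$

Every initial pair of letters has positive probability. Thus (3) gives $KL(R^T\|P_*^T)\le\epsilon T/3+O(1)$.

*Step 3: Binary coordinates.* Represent $g$ by its indicator vector $y\in\{0,1\}^G$. Since $q_{abg}$ is a positive product distribution on $F_{abg}$, its logarithm there is the restriction of an affine function $L_{abg}$. Put

$$A_{abg}(x)=L_{abg}(x)+\Lambda\big(\tfrac12-\operatorname{dist}(x,F_{abg})\big).$$

For arbitrary binary vectors $z=(x,y)$ and $z'=(x',y')$, define

$$E_{ab}(z,z')=\log p(a,b)+\sum_gy'_gA_{abg}(x)+\sum_gy_gA_{bag}(x').$$

This is affine in each of $z$ and $z'$, and $E_{ab}(z,z')=E_{ba}(z',z)$.

Suppose $y$ is the indicator of $g$. The coefficient of $\Lambda$ equals $1$ when $x'\in F_{bag}$ and $y'$ is the indicator of the unique $g'$ with $x\in F_{abg'}$. It is at most $\frac12$ otherwise. As $\Lambda\to\infty$, the transition probabilities proportional to $\exp E_{ab}$ from such states therefore tend to those of $P_*$.

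*Step 4: The machine.* For each letter $b$ take a group of hidden nodes. It consists of a control node with input $\beta(\frac12-\operatorname{dist}(v,b))$, and one node for each coordinate of $z$ with input $-\beta\operatorname{dist}(v,b)$. Put $\mathbf c=0$. Encode $(b,z)$ by setting $v=b$, placing $(1,z)$ in group $b$, and turning all other groups off. The terms involving $\beta$ sum to $\beta/2$ on encoded states and to at most $0$ on all others.

Let the block of $W'$ between groups $a$ and $b$ be the matrix of $E_{ab}$, viewed as a bilinear form in $(1,z)$ and $(1,z')$. Then $W'$ is symmetric. As $\beta\to\infty$, the transitions from encoded states tend to those of Step 3.

Choose $\Lambda$ and then $\beta$ so that every transition of $P_*$ has at least $e^{-\epsilon/3}$ times its probability in the machine $P$. The initial distribution of $P$ is positive, so $P^T\ge c_0e^{-\epsilon T/3}P_*^T$ pointwise, with $c_0>0$ independent of $T$. This one machine therefore satisfies

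$$KL(R^T\|P^T)\le 2\epsilon T/3+O(1),$$

which is at most $\epsilon T$ for large $T$. Section 2.2 covers the finitely many remaining values of $T$. ■

## 3. Approximation Results for the Symmetric RTRBM

An RTRBM carries the deterministic real vector

$$h^{(t)}=\sigma(W^\top v^{(t)}+\mathbf b+W'h^{(t-1)}),$$

where $\sigma$ is the logistic function and $\mathbf b_{init}$ is used at time $0$ as before. Its conditional distribution $Q(v^{(t)}\mid h^{(t-1)})$ is the visible marginal of (1), evaluated at this real vector. The machine is not a finite reversible chain, so Lemma 1 does not apply. Symmetry is still an obstruction, as we show by adapting the Lyapunov function of Marcus and Westervelt (1989).

Let $R$ have order at most $m$, with all transition probabilities at least $\gamma>0$. For $t\ge m$, let $R_t$ be the conditional distribution of the next letter given $v^{(0)},\dots,v^{(t)}$, and put

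$$\Delta=\mathbb E_R\log\frac{R_t(v^{(t+1)})}{R_t(v^{(t-1)})}.$$

By stationarity, $\Delta$ does not depend on $t$.

**Theorem 3:** *For every symmetric RTRBM $Q$, of any size, the rate $\rho=\liminf_TKL(R^T\|Q^T)/T$ satisfies*

$$\rho+\gamma^{-1}\sqrt{\rho/2}\ \ge\ \Delta.$$

*A stationary Markov chain with positive transition probabilities can be approximated at arbitrarily small rate by symmetric RTRBMs if and only if it is reversible.*

**Proof:** For $y\in[0,1]^N$ let $\Psi(v,y)=\Phi(v,y)+S(y)$, where $\Phi$ is as in Section 2.1 and $S(y)$ is the sum of the binary entropies of the coordinates of $y$. The Gibbs variational principle gives

$$\Psi(v,y)+y^\top W'h\le\log Z(h)+\log Q(v\mid h),$$

with equality at $y=\sigma(W^\top v+\mathbf b+W'h)$. Define

$$L_t=\Psi(v^{(t)},h^{(t)})+\Psi(v^{(t-1)},h^{(t-1)})+h^{(t)\top}W'h^{(t-1)}.$$

Take $h=h^{(t)}$. Use the equality at $(v^{(t+1)},h^{(t+1)})$ and the inequality at $(v^{(t-1)},h^{(t-1)})$. By the symmetry of $W'$,

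$$L_{t+1}-L_t\ge\log Q(v^{(t+1)}\mid h^{(t)})-\log Q(v^{(t-1)}\mid h^{(t)}).$$

Let $k_t=\mathbb E_RKL(R_t\|Q(\cdot\mid h^{(t)}))$. The first term on the right has expectation $\mathbb E\log R_t(v^{(t+1)})-k_t$. By $\log x\le x-1$ and Pinsker's inequality,

$$\mathbb E\log Q(v^{(t-1)}\mid h^{(t)})\le\mathbb E\log R_t(v^{(t-1)})+\gamma^{-1}\sqrt{k_t/2}.$$

Thus $\mathbb E(L_{t+1}-L_t)\ge\Delta-k_t-\gamma^{-1}\sqrt{k_t/2}$. For a fixed machine $L_t$ is bounded, and $\sum_{t=m}^{T-2}k_t\le KL(R^T\|Q^T)$. Averaging over $t$ and using concavity of the square root proves the inequality.

For a Markov chain, $\Delta=\sum_{a,b}R(ab)\log(R(ab)/R(ba))$, which is positive unless the chain is reversible. For a reversible chain, use only the control nodes of Step 4 in Section 2.3, with $W'_{ab}=\log R(ab)$. As $\beta\to\infty$, $h^{(t)}$ tends to the indicator of $v^{(t)}$ and $Q(\cdot\mid h^{(t)})$ tends to $R(\cdot\mid v^{(t)})$, uniformly over times and histories. The rate therefore tends to zero. ■

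## 4. Conclusion

Asymmetric temporal connections are what allow a universal TRBM to have a size independent of the sequence length. Without them, a machine of bounded size reaches exactly the equilibrium processes. Every other stationary process with finite time dependence costs one further hidden node, asymptotically, for each doubling of $T$. This rate does not depend on the process, its order or the number of visible nodes.

The restriction is particular to a single time lag. In the generalized TRBM, one node with two negative self-connections can follow $x^{(t)}=\neg(x^{(t-1)}\vee x^{(t-2)})$. This sequence has period three and can replace the clock in Theorem 2.

Three questions remain open. We do not know the true second-order term in Theorem 1(b). The machines in Theorem 1(a) grow rapidly as $\epsilon\to0$, and we do not know whether they must grow at all; for reversible Markov chains, the $2^n$ control nodes suffice. Finally, Theorem 3 does not classify the higher-order processes available to symmetric RTRBMs.

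## Appendix A.

**Proof of Lemma 1:** We write $o(1)$ for quantities that tend to zero with $\eta$, uniformly in everything but $\ell$. Note that $T\ge1/\eta$. The chain rule gives

$$\frac1{T-1}\sum_{t=0}^{T-2}\mathbb E_{\tilde R}\,KL\big(\tilde R(\cdot\mid X_0,\dots,X_t)\,\|\,p(X_t,\cdot)\big)\le2\eta.\tag{5}$$

For a law $F$ of a pair $(X,Y)$ with first marginal $F_1$, write $F_1p$ for the law $F_1(x)p(x,y)$, and put

$$I(F)=KL(F\|F_1p)=-\mathbb E_F\log p(X,Y)-H_F(Y\mid X).$$

Let $F$ be the average over $t$ of the laws of $(X_t,X_{t+1})$ under $\tilde R$. By (5) and convexity, $I(F)\le2\eta$.

By erasing loops, the steps of any path split into directed cycles and at most $K-1$ other steps. Taking expectations gives

$$F=(1-\alpha)F^\circ+\alpha F',\qquad\alpha\le\frac{K-1}{T-1}\le\eta,$$

where $F^\circ$ and $F'$ are probability laws and both marginals of $F^\circ$ equal some $\nu$. Revealing the component of this mixture lowers the conditional entropy by at most the binary entropy $H(\alpha)$. Hence $I(F)\ge(1-\alpha)I(F^\circ)-H(\alpha)$, and $I(F^\circ)=o(1)$.

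Let $F^\dagger(x,y)=F^\circ(y,x)$. This law has the same marginals and joint entropy as $F^\circ$. It also gives the same expectation to $\log p$, because $\log p(x,y)-\log p(y,x)$ has the form $f(y)-f(x)$. Therefore $I(F^\dagger)=I(F^\circ)=o(1)$.

By Pinsker's inequality, the symmetric law $(F^\circ+F^\dagger)/2$ is within $o(1)$ of $\nu p$. Write this law as $\nu p_*$. The transition matrix $p_*$ is reversible with respect to $\nu$, and

$$\sum_x\nu(x)\|p(x,\cdot)-p_*(x,\cdot)\|_1=o(1).$$

For $0\le i<\ell$, the law of $X_{\tau+i}$ is within $o(1)$ of $F_1$, and so of $\nu$. Together with (5) and Pinsker's inequality, this gives

$$\mathbb E\,\big\|\tilde R(X_{\tau+i+1}\in\cdot\mid\tau,X_0,\dots,X_{\tau+i})-p_*(X_{\tau+i},\cdot)\big\|_1=o(1).$$

Induction on $i$ now shows that the window is within $o(1)$ of the stationary chain with transition matrix $p_*$ and marginal $\nu$. ■

## Appendix B.

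**Proof of Lemma 4:** Fix $\rho<1$ close to $1$. Let $\xi(y)=\rho^{|y|}/(1+\rho)^D$, where $|y|$ is the number of ones in $y$. Let $B$ be the binomial law of $|y|$ under $\xi$. Let $q$ be the product of $\xi$ with $e$ further nondegenerate bits that are all zero with probability at least $\rho$.

Consider one distribution $\psi=\psi_i$. For each $j$ in its support, choose an integer $k_j\ge0$ with $\rho\psi(j)\le\rho^{k_j}\le\psi(j)$. For each $l$, match as many pairs $(j,y)$ with $k_j+|y|=l$ as possible to distinct strings $y'$ with $|y'|=l$. A matched pair satisfies

$$\xi(y')=\rho^{k_j}\xi(y)\le\psi(j)\xi(y).$$

The matched strings have total $\xi$-mass

$$\sum_l\min\Big(B(l),\ \sum_j\rho^{k_j}B(l-k_j)\Big).$$

As $D\to\infty$, the $\ell^1$ distance between $B$ and any fixed shift of $B$ tends to zero. This mass therefore tends to $\sum_j\rho^{k_j}\ge\rho$.

Send each matched pair to $(y',0,\dots,0)$ and extend this to a bijection $\pi_i$. The distributions $q\circ\pi_i$ and $\psi_i\otimes\xi$ then share mass at least $\rho^2-o(1)$. Their $\ell^1$ distance is at most $2(1-\rho^2)+o(1)$. One choice of $\rho$ and $D$ works for all $i$. ■

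**Proof of Lemma 5:** Let $\mathbb F$ be the field with $2^d$ elements. Identify $\{0,1\}^d$ with $\mathbb F$ as an additive group, and identify $\mathcal C$ with $\mathbb F$ in any way. On the vector space $\Omega=\mathbb F\times\mathbb F^{\mathbb F}$, define $\lambda_0(t,z)=z_t$.

Fix $\pi$. For $u\in\mathbb F$ and $\beta\in\mathbb F^{\mathbb F}$ with $\sum_i\beta_i=0$, consider the line

$$t\longmapsto\Big(t,\ \big(\pi^{-1}(i+u)+(t-i)\beta_i\big)_{i\in\mathbb F}\Big).$$

Its direction is $(1,\beta)$, and $\pi\circ\lambda_0=t+u$ along it. These lines partition $\Omega$. Indeed, a point $(t,z)$ determines $u=\pi(z_t)-t$. Its coordinates $z_i$ then determine $\beta_i$ for $i\ne t$, and the zero-sum condition determines $\beta_t$.

Now let the cube have one block $x_\beta\in\mathbb F$ of $d$ bits for each $\beta\in\mathbb F^{\mathbb F}$. Put

$$L(x)=\sum_\beta x_\beta\,(1,\beta),\qquad\lambda=\lambda_0\circ L.$$

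Neither map depends on $\pi$. To a point $x$ assign the face obtained by freeing the block $x_\beta$, where $(1,\beta)$ is the direction of the line through $L(x)$. The map $L$ takes this face bijectively onto that line. All points of the face are therefore assigned the same face, so these faces partition the cube. On each of them, $\pi\circ\lambda=t+u=x_\beta+\text{constant}$. ■
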